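\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\title{Sharp stability bounds for decision-theoretic causal DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Dawid's decision-theoretic account of causality, an observational directed acyclic graph (DAG) is extended to interventional regimes by assuming non-anticipation and ignorability. We determine how much of this extension survives when those assumptions, and the observational independencies themselves, hold only to within a total variation error $\varepsilon$.

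We show that a single intention-to-treat DAG model approximates all regimes at once. With $k$ treatments, the error in regime $f$ is at most a universal constant times $\int_{2^{-k}}^1\omega_f(\varepsilon/u)\,du$, where $\omega_f$ measures the overlap of $f$ with the observational regime. For point interventions the error is at most a constant times $\omega_f(\varepsilon)$. Both bounds are optimal, up to universal constants, for every $k$, every $\varepsilon$ and every degree of overlap. With bounded importance weights the orders are respectively $\varepsilon\min\{k,\log(1/\varepsilon)\}$ and $\varepsilon$.

No positivity is assumed, state spaces are general, and regimes may be dynamic, randomised, or dependent on the intended treatment.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Decision-theoretic (DT) causality describes a problem by a family of distributions, one for each regime under which it might be run. Causal assumptions are extended conditional independence properties of that family (Dawid 2002; Constantinou and Dawid 2017). The main theorem of Dawid (2020, Theorem~1) explains where a graph encoding such properties can come from. Suppose that the observational distribution is Markov with respect to a DAG $\D$, that interventions do not affect earlier variables, and that each treatment is ignorable given its past. The conclusion is that all regimes are jointly described by a larger graph $\D^*$, the intention-to-treat (ITT) DAG. Richardson and Robins (2023) recast this theory in terms of single world intervention graphs, and prove a version of the theorem for positive observational distributions.

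These results require their hypotheses to hold exactly. But data can at best show that an independence is nearly true, and a judgment of ignorability is rarely meant more strictly than that. It is not clear that nearly true hypotheses give a nearly true conclusion. The argument takes the observational distribution apart into conditional distributions and reassembles some of them. Errors that cancelled in the original product may then accumulate, and the direct estimate grows linearly with the number of treatments.

Here we replace the theorem by an inequality, and show that the inequality has the best possible order in all its parameters. It contains the exact theorem, together with the positivity condition that this needs. It also covers the dynamic and randomised regimes that Dawid (2020) left for future work. For point interventions, the number of treatments turns out to matter only through the overlap between regimes and the total error in the hypotheses. For randomised regimes there is a further loss, which is at most logarithmic and can not be avoided.

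\subsection*{Plan of paper}
Section~\ref{sec:dt} fixes notation and recalls the exact theorem. In \S\,\ref{sec:simple} two examples show how an intervention can magnify a small error. The general bound and its optimality are stated in \S\,\ref{sec:general}. Section~\ref{sec:decision} uses the same analysis to replace sequential ignorability by one comparison of expected losses. Earlier work is reviewed in \S\,\ref{sec:comparison}, and limitations in \S\,\ref{sec:disc}. The two theorems are proved in Appendices~\ref{sec:proof1} and~\ref{sec:proof2}.

\section{The DT framework}
\label{sec:dt}

\subsection{Regimes}

All variables take values in standard Borel spaces. Distance means total variation distance, $\|P-Q\|=\sup_N|P(N)-Q(N)|$.

The domain variables are the nodes of a DAG $\D$. We list them, in an order compatible with $\D$, as
\[
Z=(Z_1,\ldots,Z_n)=(V_1,X_1,\ldots,V_k,X_k,V_{k+1}),\qquad n=2k+1,\quad k\ge1.
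\]
The $X_i$ are the targets of intervention, and each $V_i$ is a possibly empty block of other nodes. We write $H_j=(Z_1,\ldots,Z_j)$.

Each target has an ITT variable $X_i^*$, the value it would take if left alone. The \emph{record} is the sequence $(V_1,X_1^*,X_1,\ldots,V_k,X_k^*,X_k,V_{k+1})$. Let $G_i$ be the part of the record preceding $X_i$, and $G_{k+1}$ the whole record. Put $W_i^*=(V_i,X_i^*)$ and $W_{k+1}^*=V_{k+1}$. Finally, let $Z_j^*=X_i^*$ if $Z_j$ is the target $X_i$, and $Z_j^*=Z_j$ otherwise.

A \emph{rule} for $X_i$ is a Markov kernel generating $X_i$ from $G_i$. The idle rule $\emptyset$ sets $X_i=X_i^*$, and a point intervention sets $X_i$ to a constant. A \emph{regime} is a list of rules $f=(f_1,\ldots,f_k)$, and the non-stochastic indicator $F_i$ names the rule used for $X_i$. We call $f$ \emph{simple} if each $f_i$ either is idle or sets $X_i$ to a measurable function of the earlier domain variables. All the regimes in Dawid's theorem are simple.

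Let $f|i=(f_1,\ldots,f_i,\emptyset,\ldots,\emptyset)$. We consider any non-empty set $\F$ of regimes that contains $f|0,\ldots,f|k$ whenever it contains $f$. For each $f\in\F$ there is a distribution $P_f$ for the record, under which $X_i$ given $G_i$ follows $f_i$. The \emph{observational distribution} $P$ is that of $Z$ when all rules are idle.

\subsection{Graphical representation}

Every distribution $Q$ for $Z$ will be supposed equipped with a choice of kernels $q_j(\cdot\mid H_{j-1})$ for its successive components. For a regime $f$, define a distribution $Q^f$ for the record by drawing each $Z_j^*$ from $q_j(\cdot\mid H_{j-1})$ and each $X_i$ from $f_i$, in order. This is the extended $g$-formula (Robins 1986; Robins, Hern\'an and Siebert 2004). Thus $P^f$ is calculated from the observational distribution, whereas $P_f$ is what really happens under $f$.

When $Q$ is Markov with respect to $\D$, we always compose its kernels from conditional distributions of nodes given their parents. We then call the family $(Q^f)$ an \emph{ITT model}. It factorises over the ITT DAG $\D^*$, obtained from $\D$ by redirecting to $X_i^*$ the arrows that entered $X_i$, and giving $X_i$ the parents $X_i^*$, $F_i$, and any other variables that its rules consult.

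For such a factorisation, $d$-separation implies extended conditional independence. That is, if $C$ separates a set of stochastic nodes from $B$ and from all indicators outside $C$, then one kernel depending only on $C$ serves, in every regime, as their conditional distribution given $(B,C)$ (Lauritzen \emph{et al.}\ 1990; Forr\'e 2021, \S\,5.5; the rules are here supposed measurably indexed). Within a given regime we may also delete any arrows into $X_i$ that $f_i$ does not use.

Dawid's theorem concerns the set of all combinations of idle rules and point interventions. It asserts that $\D^*$ represents $(P_f)$ if $P$ is Markov with respect to $\D$ and, for $i=1,\ldots,k$,
\begin{align*}
A_i:&\qquad G_i\cip F_{i:k}\mid F_{1:i-1},\\
B_i:&\qquad W^*_{i+1:k+1}\cip (F_{1:i},X^*_{1:i})\mid (F_{i+1:k},H_{2i}).
\end{align*}

\section{Two simple examples}
\label{sec:simple}

In both examples $P_f=P^f$, and $A_i$ and $B_i$ hold exactly. Each involves a fair coin $U$ that is an isolated node of $\D^*$, and so is independent of everything else in any ITT model.

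We measure failure of this independence by the \emph{gap} $g=|P_f(N\mid U=0)-P_f(N\mid U=1)|$ for an event $N$ not involving $U$. The covariance of $U$ and $\one_N$ under $P_f$ is $\pm g/4$, and a covariance of indicators changes by at most three times the distance between distributions. Hence
\begin{equation}
\label{eq:gap}
\|P_f-Q^f\|\ge g/12\quad\text{for every ITT model.}
\end{equation}

\begin{ex}[Poor overlap]
\label{ex:one}
A binary covariate $V$, independent of $U$, equals $1$ with probability $\eta$. Treatment $X=1$ is intended with probability $1$ if $V=0$, and with probability $\pi$ if $V=1$. The response $Y$ equals $U$ if $V=X=1$, and is otherwise a fresh fair coin. Let $\D$ have the single arrow $V\to X$.

Replacing $Y$ by a fresh coin throughout gives a Markov distribution within $\eta\pi$ of $P$. But when we set $X=1$, the event $\{Y=1\}$ has gap $\eta$. In particular, if $\pi=0<\eta$, all the hypotheses of Dawid's theorem hold and its conclusion fails. So that theorem has to be read with a positivity condition.
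\end{ex}

\begin{ex}[Many treatments]
\label{ex:two}
Let $V_1=U$, and let $X_1,V_2,\ldots,X_k,V_{k+1}$ be binary. If $U=0$, all $4^k$ strings are equally likely. If $U=1$, the all-ones string is twice as likely as each of the others. Then $P$ is within $\varepsilon=4^{-k}$ of complete independence.

Now assign every treatment by a fair coin. Overlap is excellent, since no value of $Z$ becomes more than three times as likely as before. Nevertheless, the event that the first zero in the string occurs at one of the $V$'s has gap at least $k\varepsilon/6$, by the calculation leading to~\eqref{eq:lower} below. This is of order $\varepsilon\log(1/\varepsilon)$.
\end{ex}

\section{General DAG}
\label{sec:general}

\subsection{Approximate assumptions}

\begin{cond}[Non-anticipation]
\label{cond:A}
For each $i=1,\ldots,k$ and $f\in\F$, the distributions of $G_i$ under $P_{f|i}$ and $P_{f|(i-1)}$ are within $\alpha_i$ of each other.
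\end{cond}

\begin{cond}[Ignorability]
\label{cond:B}
For each $i=1,\ldots,k$ there is a kernel $\kappa_i(\cdot\mid H_{2i})$ with the following property. For every $f\in\F$, the distribution of $G_{i+1}$ under $P_{f|i}$ changes by at most $\beta_i$ if we keep $(G_i,X_i)$ and redraw $W^*_{i+1}$ from $\kappa_i$.
\end{cond}

\begin{cond}[Observational fit]
\label{cond:O}
$\|P-Q\|\le\gamma$, where $Q$ is Markov with respect to $\D$.
\end{cond}

The \emph{total error} is $\varepsilon=\gamma+\sum_{i=1}^k(\alpha_i+\beta_i)$.

\paragraph{Comments on the assumptions}
\begin{enumerate}
\item Dawid's hypotheses give $\varepsilon=0$. To see this, take the later indicators idle in $A_i$ and $B_i$, and retain only the first block on the left of $B_i$.
\item The conditions constrain joint distributions. A conditional distribution may be entirely wrong on a set of histories of small probability.
\item The set $\F$ need not be a product, and we never place a distribution on the regime indicators.
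\end{enumerate}

\subsection{Overlap}

Write $\E$ and $\E^f$ for expectation under $P$ and $P^f$.

\begin{defn}
The \emph{overlap profile} of $f$ is
\[
\omega_f(t)=\sup\{\E^f\phi(Z):0\le\phi\le1,\ \E\phi(Z)\le t\},\qquad t\ge0.
\]
\end{defn}

This is the greatest power of a level-$t$ test of $P$ against $P^f$, based on $Z$. It is determined by $P$ and $f$, whatever kernels are chosen for $P$ (Lemma~\ref{lem:version}). It is non-decreasing and concave, with $\min(t,1)\le\omega_f(t)\le1$. Consequently $\omega_f(t)/t$ is non-increasing. The value $\omega_f(0)$ is the largest $P^f$-probability of an observationally null event, so positivity for $f$ means $\omega_f(0)=0$. We also define
\[
\Omega_f(\varepsilon)=\int_{2^{-k}}^1\omega_f(\varepsilon/u)\,du .
\]

\subsection{Stability}

\begin{theorem}
\label{thm:main}
Suppose Conditions~\ref{cond:A}--\ref{cond:O} hold with total error $\varepsilon$. Then the ITT model $(Q^f)$ satisfies, for every $f\in\F$:
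\begin{enumerate}
\item $\|P_f-Q^f\|\le420\,\Omega_f(\varepsilon)$;
\item $\|P_f-Q^f\|\le41\,\omega_f(\varepsilon)$, if $f$ is simple;
\item $\|P_f-Q^f\|\le\omega_f(0)$, if $\varepsilon=0$.
\end{enumerate}
The same bounds hold for the error $\|P_f-P^f\|$ of the $g$-formula.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof1}.
\end{proof}

The main step is the following continuity property of the $g$-formula, which involves no graph. Overlap is needed for only one of the two distributions.

\begin{prop}
\label{prop:g}
Let $Q$ be any distribution for $Z$, with any choice of kernels, and suppose $\|P-Q\|\le\varepsilon$, where $0<\varepsilon\le1$. Then $\|P^f-Q^f\|\le208\,\Omega_f(\varepsilon)$ for every regime $f$, and $\|P^f-Q^f\|\le20\,\omega_f(\varepsilon)$ for every simple regime $f$.
\end{prop}

\begin{cor}
\label{cor:weights}
In Theorem~\ref{thm:main}, suppose the distribution of $Z$ under $P^f$ has a density $w$ with respect to $P$.
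\begin{enumerate}
\item If $\varepsilon=0$, then $P_f=Q^f$.
\item If $w\le M$ and $0<M\varepsilon\le1$, then
\[
\|P_f-Q^f\|\le420\,M\varepsilon\min\Bigl\{k,\ 1+\log\frac1{M\varepsilon}\Bigr\}.
\]
For simple $f$ the bound is $41M\varepsilon$.
\item If $\E w^2<\infty$, then $\|P_f-Q^f\|\le840\,(\varepsilon\,\E w^2)^{1/2}$.
\end{enumerate}
\end{cor}

\begin{proof}
Use respectively $\omega_f(0)=0$, $\omega_f(t)\le\min(1,Mt)$, and $\omega_f(t)\le(t\,\E w^2)^{1/2}$.
\end{proof}

\begin{rem}
Since one ITT model serves throughout, no further error builds up as independencies are combined. Take any $d$-separation in $\D^*$, with the common kernel that $(Q^f)$ supplies for it. Redrawing the left-hand variables from this kernel changes the $P_f$-distribution of the variables concerned by at most $2\|P_f-Q^f\|$.
\end{rem}

\subsection{Optimality}

\begin{theorem}
\label{thm:sharp}
Let $k\ge1$ and $0<\varepsilon\le1/2$. Let $\omega:[0,\infty)\to[0,1]$ be any non-decreasing concave function with $\omega(1)=1$. In each case below there is a problem with $k$ targets and finitely many outcomes, satisfying every $A_i$ and $B_i$ exactly and Condition~\ref{cond:O} with $\gamma=\varepsilon$, that has a regime $f$ as described.
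\begin{enumerate}
\item $P$ is strictly positive, $\omega_f\le6\omega$, and every ITT model has
\[
\|P_f-Q^f\|\ge\frac1{1152}\int_{2^{-k}}^1\omega(\varepsilon/u)\,du .
\]
\item $f$ is a single point intervention, $\omega_f\le2\omega$, and every ITT model has $\|P_f-Q^f\|\ge\omega(\varepsilon)/12$. This part also holds for $\varepsilon=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof2}.
\end{proof}

The bounds of Theorem~\ref{thm:main} are linear in the profile, so these problems attain them up to universal constants.

\section{Ignorability and expected loss}
\label{sec:decision}

The total error contains one ignorability term for each treatment. If interest is confined to the domain variables, Proposition~\ref{prop:g} allows a single assessment to replace them all.

Suppose all state spaces are finite. Call a regime a \emph{strategy} if it draws every $X_i$ from a kernel depending only on the earlier domain variables. Suppose that $\F$ contains all strategies, and that they share a kernel for each $V_i$ given $H_{2i-2}$. This compares experiments with one another, and places no restriction on confounding in the observational regime. Such confounding might enable those who choose the treatments there to outperform every strategy. We need only bound their advantage.

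\begin{cor}
\label{cor:loss}
In this setting, assume Condition~\ref{cond:O}. Suppose that, for each loss function $\Lambda(Z)$ with values in $[0,1]$, some strategy has expected loss at most $\E\Lambda(Z)+\delta$. Then the bounds of Theorem~\ref{thm:main} hold, with $\varepsilon=\gamma+\delta$, for the distribution of $Z$ under every strategy.
\end{cor}

\begin{proof}
The distributions of $Z$ under strategies form a compact set. This set is convex, since a random choice between strategies is equivalent to the strategy that uses the resulting conditional distribution of each $X_i$ given $H_{2i-1}$ (Kuhn 1953). By the minimax theorem it has a member $K$ with $\E_K\Lambda-\E\Lambda\le\delta$ for all $\Lambda$ at once, that is, $\|K-P\|\le\delta$.

Equip $K$ with the shared kernels for the $V_i$. For every strategy $f$, the distribution of $Z$ is then the same under $K^f$ and $P_f$. If $0<\varepsilon\le1$, apply Proposition~\ref{prop:g} to $K$ and to $Q$. If $\varepsilon=0$, apply Lemma~\ref{lem:version}. The case $\varepsilon>1$ is trivial.
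\end{proof}

The passage from losses to distributions here follows the theory of comparison of experiments (Blackwell 1953).

\section{Comparison with other approaches}
\label{sec:comparison}

\subsection{Exact results}

The closest successor to Dawid's theorem is due to Richardson and Robins (2023, \S\,3.5.1 and Appendix~A.1). They assume distributional consistency, a positive observational distribution that is Markov with respect to $\D$, and their single world Markov property for a complete supergraph of $\D$. They deduce that property for $\D$ itself, including its context-specific independencies. For discrete variables these hypotheses give $\varepsilon=0$ and $\omega_f(0)=0$, the situation of Corollary~\ref{cor:weights}(i).

Exact $g$-formulae for dynamic regimes, under positivity and suitable ignorability assumptions, are well known: see Robins (1986), Dawid and Didelez (2010), and, for rules that use the intended treatment, Young, Hern\'an and Robins (2014). Our contribution is the theory for $\varepsilon>0$ and the matching lower bounds.

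\subsection{Perturbation bounds}

The usual way to compare two sequential distributions is to exchange their kernels one at a time (Kearns and Singh 2002; Abate, Redig and Tkachev 2014). In the setting of Proposition~\ref{prop:g} this gives $(2k+1)\,\omega_f(2\varepsilon)$. Since $\Omega_f(\varepsilon)\le k\,\omega_f(\varepsilon)$, our bound is never of larger order, and with bounded weights it tends to zero with $\varepsilon$ uniformly in $k$.

Cheridito and Eckstein (2023) obtain Lipschitz continuity of average treatment effects in a transport metric adapted to the graph. Schulman and Srivastava (2016) and Bellot (2026) study the instability of causal identification and estimation. These works concern the sensitivity of an effect within a causal model. Here the interventional validity of the graph is itself the conclusion.

\subsection{Martingale inequalities}

Replacing some of the kernels acts on a likelihood ratio much as a martingale transform does. Lemma~\ref{lem:weak} is modelled on the weak-type inequality of Burkholder (1966) and its extensions to tangent sequences (Kwapie\'n and Woyczy\'nski 1992). Example~\ref{ex:two} adapts the familiar double-or-nothing martingale, which shows that such transforms are unbounded in $L^1$. Maurer and Pietrzak (2004) obtain a factor $\varepsilon\{1+\log(1/\varepsilon)\}$ in a different problem about interactive systems. The test function in Lemma~\ref{lem:simple} has the form of an inverse-probability-weighted estimating function (Robins, Rotnitzky and Zhao 1994).

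\section{Discussion}
\label{sec:disc}

Theorems~\ref{thm:main} and~\ref{thm:sharp} show that the two examples of \S\,\ref{sec:simple} account for all the instability in the passage from an observational DAG to an ITT DAG. Poor overlap can harm any regime. Lost cancellation between stages adds at most a logarithmic factor, and for simple regimes only a constant.

The optimality is in the worst case for given $k$, $\varepsilon$ and profile, and a particular graph may behave better. We have not tried to make the constants small. Overlap will often deteriorate as more treatments are altered, and Theorem~\ref{thm:sharp} shows that this cost is real. At the extreme, a point intervention on a continuously distributed treatment has $\omega_f(0)=1$. Nothing can then be concluded without an assumption of another kind, such as smoothness in the dose.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
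\small
\item Abate, A., Redig, F. and Tkachev, I. (2014). On the effect of perturbation of conditional probabilities in total variation. \emph{Statist.\ Probab.\ Lett.} \textbf{88}. arXiv:1311.3066.
\item Bellot, A. (2026). Two layers of instability in causal estimation. arXiv:2606.21185.
\item Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Ann.\ Math.\ Statist.} \textbf{24}, 265--272.
\item Burkholder, D.~L. (1966). Martingale transforms. \emph{Ann.\ Math.\ Statist.} \textbf{37}, 1494--1504.
\item Cheridito, P. and Eckstein, S. (2023). Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085.
\item Constantinou, P. and Dawid, A.~P. (2017). Extended conditional independence and applications in causal inference. \emph{Ann.\ Statist.} \textbf{45}, 2618--2653.
\item Dawid, A.~P. (2002). Influence diagrams for causal modelling and inference. \emph{Int.\ Statist.\ Rev.} \textbf{70}, 161--189.
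\item Dawid, A.~P. (2020). Decision-theoretic foundations for statistical causality. arXiv:2004.12493. Revised version in \emph{J.\ Causal Inference} \textbf{9} (2021), 39--77.
\item Dawid, A.~P. and Didelez, V. (2010). Identifying the consequences of dynamic treatment strategies: a decision-theoretic overview. \emph{Statist.\ Surveys} \textbf{4}, 184--231.
\item Forr\'e, P. (2021). Transitional conditional independence. arXiv:2104.11547, revised version.
\item Kallenberg, O. (2017). \emph{Random Measures, Theory and Applications}. Springer.
\item Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} \textbf{49}, 209--232.
\item Kuhn, H.~W. (1953). Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, 193--216. Princeton University Press.
\item Kwapie\'n, S. and Woyczy\'nski, W.~A. (1992). \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser.
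\item Lauritzen, S.~L., Dawid, A.~P., Larsen, B.~N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. \emph{Networks} \textbf{20}, 491--505.
\item Maurer, U. and Pietrzak, K. (2004). Composition of random systems: when two weak make one strong. In \emph{Theory of Cryptography}, LNCS 2951, 410--427.
\item Richardson, T.~S. and Robins, J.~M. (2023). Potential outcome and decision theoretic foundations for statistical causality. \emph{J.\ Causal Inference} \textbf{11}. arXiv:2302.03899.
\item Robins, J.~M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math.\ Modelling} \textbf{7}, 1393--1512.
\item Robins, J.~M., Hern\'an, M.~A. and Siebert, U. (2004). Effects of multiple interventions. In \emph{Comparative Quantification of Health Risks}. World Health Organization.
\item Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J.\ Amer.\ Statist.\ Assoc.} \textbf{89}, 846--866.
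\item Schulman, L.~J. and Srivastava, P. (2016). Stability of causal inference. In \emph{Proc.\ 32nd Conference on Uncertainty in Artificial Intelligence}.
\item Young, J.~G., Hern\'an, M.~A. and Robins, J.~M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. \emph{Epidemiol.\ Methods} \textbf{3}, 1--19.
\end{list}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof1}

We fix $f$ and write $\omega=\omega_f$. We use two standard facts about Markov kernels into standard Borel spaces (Kallenberg 2017, Chapter~1). A kernel into a product can be split into successive kernels, and one finite kernel dominated by another has a jointly measurable density.

\begin{lemma}
\label{lem:common}
Under Conditions~\ref{cond:A} and~\ref{cond:B} there is a distribution $K$ for $Z$, with a choice of kernels, such that $\|P_f-K^f\|\le\sum_i(\alpha_i+\beta_i)$ for all $f\in\F$.
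\end{lemma}

\begin{proof}
Let $\kappa_0$ be the observational distribution of $W_1^*$, and obtain the kernels of $K$ by splitting $\kappa_0,\ldots,\kappa_k$. Let $e_i$ be the distance between the distributions of $G_{i+1}$ under $P_{f|i}$ and $K^f$. Then $e_0=0$.

For $i\ge1$, Condition~\ref{cond:A} shows that the distributions of $G_i$ under $P_{f|i}$ and $K^f$ are within $\alpha_i+e_{i-1}$. Extending both by the kernels $f_i$ and $\kappa_i$ does not increase their distance. So Condition~\ref{cond:B} gives $e_i\le e_{i-1}+\alpha_i+\beta_i$. Finally, $f|k=f$.
\end{proof}

\begin{lemma}
\label{lem:version}
The profile $\omega$ does not depend on the kernels chosen for $P$. Any two choices give versions of $P^f$ within $\omega(0)$ of each other.
\end{lemma}

\begin{proof}
Let $N$ be the event that, for some $j$, the two choices differ at $H_{j-1}$. Then $P(N)=0$. The two constructions of $P^f$ can be run identically until such a history is met. So they agree off $N$, and give $N$ the same probability, which is at most $\omega(0)$. In the definition of $\omega$ we may restrict to functions $\phi$ equal to $1$ on $N$, and for these the two values of $\E^f\phi$ agree.
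\end{proof}

\subsection{Likelihood ratios}

Let $P$, $Q$ and $\varepsilon$ now be as in Proposition~\ref{prop:g}. We suppress the argument $H_{j-1}$ of the kernels $p_j,q_j$ and of quantities derived from them. Let $\rho_j$ be a jointly measurable density of $p_j$ with respect to $p_j+q_j$, with values in $[0,1]$. Put $\ell_j=(1-\rho_j)/\rho_j$ where $\rho_j>0$, and $\ell_j=0$ elsewhere. Thus $\ell_jp_j$ is the restriction of $q_j$ to $\{\rho_j>0\}$. Define
\[
s_j=1-\int\ell_j\,dp_j\ge0,\qquad \Delta_j=\int(1-\ell_j)^+\,dp_j=\|p_j-q_j\|,
\]
\[
L_j=\prod_{i\le j}\ell_i(Z_i),\qquad L_j^*=\prod_{i\le j}\ell_i(Z_i^*).
\]

As measures for $H_j$ we have $L_jP\le Q$, with equality off the $P$-null event that some $\rho_i(Z_i)$ vanishes. Hence $\E(1-L_n)^+\le\varepsilon$. Under $P$, the sequence $(L_j)$ is a supermartingale starting at $1$, so $(1-L_j)^+$ is a submartingale. For any stopping time $\tau\le n$ it follows that
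\begin{equation}
\label{eq:stop}
\E(1-L_\tau)^+\le\varepsilon,\qquad \E|1-L_\tau|\le2\varepsilon .
\end{equation}
Since $P^f$ and $Q^f$ use the same rules, we also have $L_n^*P^f\le Q^f$, whence
\begin{equation}
\label{eq:tv}
\|P^f-Q^f\|\le\E^f(1-L_n^*)^+ .
\end{equation}
We shall twice use the elementary inequality
\begin{equation}
\label{eq:prod}
\Bigl(1-\prod_ix_i\Bigr)^+\le\sum_i(1-x_i)^+\qquad(x_i\ge0).
\end{equation}

\begin{lemma}
\label{lem:trunc}
Let $0<t\le1$ and $M>\omega(t)/t$.
\begin{enumerate}
\item If an event $N$, determined by $Z$, has $P^f(N)\ge MP(N)$, then $P^f(N)\le Mt$.
\item There are events $S_0\supseteq S_1\supseteq\cdots\supseteq S_n$, with $S_0$ certain and $S_j$ determined by $H_j$, such that $P^f(S_n^c)\le Mt$ and
\[
\E^f\{\phi(H_j);S_j\}\le M\,\E\phi(H_j)\quad\text{for all $j$ and all $\phi\ge0$.}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x=P^f(N)$ exceeded $Mt$, we should have $x\le\omega(x/M)\le(x/M)\,\omega(t)/t<x$.

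(ii) For $j\ge1$ let $N_j$ be the positive set in a Hahn decomposition of $P^f-MP$, regarded as a signed measure for $H_j$. Let $S_j$ be the event that none of $N_1,\ldots,N_j$ occurs. The displayed inequality holds because $S_j\subseteq N_j^c$, or, for $j=0$, because $M>1$. The event $S_n^c$ is the disjoint union of the events $S_{j-1}\cap N_j$, each of which has non-negative measure under $P^f-MP$. So (i) applies to it.
\end{proof}

\subsection{General regimes}

The next lemma bounds an accumulated discrepancy between the kernels under $P$, and then transfers that bound to $P^f$. The discrepancy is quadratic below a scale $\lambda$ and linear above it.

\begin{lemma}
\label{lem:weak}
For $0<\lambda\le1/3$ and $t>0$,
\[
P^f(L_n^*<1-\lambda)\le\omega(t)\Bigl(1+\frac{66\,\varepsilon}{\lambda t}\Bigr).
\]
\end{lemma}

\begin{proof}
We may suppose $t\le1$. Take $M$ and $(S_j)$ as in Lemma~\ref{lem:trunc}.

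Let $\psi(z)=\int_0^{|z|}\min(s,1)\,ds$. Then $\psi(cz)\le\max(1,c^2)\,\psi(z)$ for $c\ge0$. Also $|\psi'|\le1$ and $|\psi'(y+s)-\psi'(y)|\le2\min(|s|,1)$, so that
\begin{equation}
\label{eq:up}
\psi(y+z)-\psi(y)\le\psi'(y)z+2\psi(z).
\end{equation}
Let $\chi$ be the convex function with $\chi(0)=0$ whose derivative is $-4$ for $y\le-2$, is $y-2$ for $|y|\le2$, and is $0$ for $y\ge2$. Then $\chi(y)\le4(-y)^+$. For $|y|\le1$ we have $\chi'(y)\le-1$ and $|\chi'(y+s)-\chi'(y)|\ge\min(|s|,1)$, so that
\begin{equation}
\label{eq:down}
\chi(y+z)-\chi(y)\ge\chi'(y)z+\psi(z).
\end{equation}
Both functions are Lipschitz, so all expectations below exist. Define the non-negative function of $H_{j-1}$
\[
D_j=\int\psi\Bigl(\frac{\ell_j-1}\lambda\Bigr)\,dp_j+\frac{s_j}\lambda .
\]

\emph{Under $P$.} Put $y_j=(L_j-1)/\lambda$, and let $C_j$ be the event that $|y_i|\le1$ for all $i\le j$. The increment $y_j-y_{j-1}=L_{j-1}\{\ell_j(Z_j)-1\}/\lambda$ has conditional mean $-L_{j-1}s_j/\lambda$. On $C_{j-1}$ we have $L_{j-1}\ge2/3$, and so, by~\eqref{eq:down},
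\[
\E\{\chi(y_j)-\chi(y_{j-1})\mid H_{j-1}\}\ge\tfrac49D_j .
\]
Let $\tau$ be the first $j$ with $|y_j|>1$, or $n$ if there is none. Then $\{\tau\ge j\}=C_{j-1}$. By~\eqref{eq:stop}, $\E\chi(y_\tau)\le4\varepsilon/\lambda$ and $\E|y_\tau|\le2\varepsilon/\lambda$. Hence
\begin{equation}
\label{eq:budget}
\sum_{j=1}^n\E(D_j;C_{j-1})\le\frac{9\varepsilon}\lambda,\qquad P(C_n^c)\le\frac{2\varepsilon}\lambda .
\end{equation}

\emph{Under $P^f$.} Put $y_j^*=(L_j^*-1)/\lambda$. Let $\tau^*$ be the first $j$ at which $|y_j^*|>1$ or $S_j\cap C_j$ fails, or $n$ if there is none. Given the record up to $Z_{j-1}$, the variable $Z_j^*$ has distribution $p_j$. So the increment $y_j^*-y_{j-1}^*=L^*_{j-1}\{\ell_j(Z_j^*)-1\}/\lambda$ has conditional mean $-L^*_{j-1}s_j/\lambda$.

On $\{\tau^*\ge j\}$, the event $S_{j-1}\cap C_{j-1}$ holds and $L^*_{j-1}\le4/3$. By~\eqref{eq:up}, the conditional mean of $\psi(y_j^*)-\psi(y_{j-1}^*)$ is then at most $\frac{32}9D_j$. Lemma~\ref{lem:trunc}(ii) and~\eqref{eq:budget} give
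\[
\E^f\psi(y^*_{\tau^*})\le\frac{32}9\sum_j\E^f(D_j;S_{j-1}\cap C_{j-1})\le\frac{32M\varepsilon}\lambda .
\]
Since $\psi(y)>1/2$ for $|y|>1$, we obtain $P^f(|y^*_{\tau^*}|>1)\le64M\varepsilon/\lambda$.

If $L_n^*<1-\lambda$ and $S_n\cap C_n$ holds, then $|y^*_{\tau^*}|>1$. Therefore
\[
P^f(L_n^*<1-\lambda)\le P^f(S_n^c)+P^f(S_n\setminus C_n)+\frac{64M\varepsilon}\lambda\le Mt+\frac{66M\varepsilon}\lambda .
\]
Now let $M$ decrease to $\omega(t)/t$.
\end{proof}

\begin{lemma}
\label{lem:general}
$\|P^f-Q^f\|\le208\,\Omega_f(\varepsilon)$.
\end{lemma}

\begin{proof}
Let $u_0=2^{-k}$. The right-hand side of~\eqref{eq:tv} equals
\[
\E^f\min\{u_0,(1-L_n^*)^+\}+\int_{u_0}^1P^f(L_n^*<1-u)\,du .
\]
By Lemma~\ref{lem:weak} with $\lambda=u/3$ and $t=\varepsilon/u$, the integral is at most $199\,\Omega_f(\varepsilon)$.

For the first term, note that $\E\Delta_j$ is the distance between the $P$-distribution of $H_j$ and that obtained by drawing $H_{j-1}$ from $P$ and $Z_j$ from $q_j$. Each of these is within $\varepsilon$ of the $Q$-distribution, so $\E\Delta_j\le2\varepsilon$. By~\eqref{eq:prod}, the conditional Jensen inequality and the definition of $\omega$, the first term is at most
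\[
\sum_{j=1}^n\E^f\min(u_0,\Delta_j)\le n\,u_0\,\omega(2\varepsilon/u_0)\le6k\,u_0\,\omega(\varepsilon/u_0).
\]
Since $u\,\omega(\varepsilon/u)$ is non-decreasing in $u$, we have $\Omega_f(\varepsilon)\ge u_0\,\omega(\varepsilon/u_0)\,k\log2$. So the first term is at most $9\,\Omega_f(\varepsilon)$.
\end{proof}

\subsection{Simple regimes}

\begin{lemma}
\label{lem:simple}
If $f$ is simple, then $\|P^f-Q^f\|\le20\,\omega(\varepsilon)$.
\end{lemma}

\begin{proof}
Let $J$ be the set of $j$ for which $Z_j$ is a target with a non-idle rule. For $j\in J$, this rule sets $Z_j$ to a function $a_j$ of $H_{j-1}$; write $\pi_j=p_j(\{a_j\})$. Let $\Pi_j$ be the product of the $\pi_i$ over $i\in J$ with $i\le j$, and $R_j$ the event that $Z_i=a_i$ for all such $i$. Then $P^f(R_n)=1$, and by induction on $j$,
\begin{equation}
\label{eq:ipw}
\E\{\phi(H_j);R_j\}=\E^f\{\Pi_j\,\phi(H_j)\}\qquad(\phi\ge0).
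\end{equation}

Take $M>\omega(\varepsilon)/\varepsilon$ and let $S=\{\Pi_n\ge1/M\}$. By~\eqref{eq:ipw}, Lemma~\ref{lem:trunc}(i) applies to $R_n\setminus S$. This, and~\eqref{eq:ipw} again, give
\begin{equation}
\label{eq:S}
P^f(S^c)\le M\varepsilon,\qquad \E^f\{\phi(Z);S\}\le M\,\E\phi(Z)\quad(\phi\ge0).
\end{equation}

For $j\in J$, let $g_j$ equal $1/\Pi_j$ on $R_{j-1}\cap\{\Pi_j\ge1/M\}$, and $0$ elsewhere. It is a function of $H_{j-1}$. We claim that
\begin{equation}
\label{eq:claim}
\sum_{j\in J}\E_Q(g_j\Delta_j)\le4M\varepsilon .
\end{equation}
Let $\Gamma_j$ be whichever of $\{z:\rho_j(z)<1/2\}$ and its complement omits $a_j$. Then $\Delta_j=\sigma_j\{q_j(\Gamma_j)-p_j(\Gamma_j)\}$, with $\sigma_j=1$ in the first case and $\sigma_j=-1$ in the second. Put
\[
\xi=\sum_{j\in J}g_j\sigma_j\{\one(Z_j\in\Gamma_j)-p_j(\Gamma_j)\}.
\]
Then $\E\xi=0$, while $\E_Q\xi$ is the left-hand side of~\eqref{eq:claim}. The quantity $g_j\one(Z_j\in\Gamma_j)$ is at most $M$, and can be non-zero only at the first departure from the regime. Also, when $g_j\ne0$,
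\[
g_j\,p_j(\Gamma_j)\le\frac{1-\pi_j}{\Pi_j}=\frac1{\Pi_j}-\frac1{\Pi_{j-1}},
\]
and these bounds telescope to at most $M$. So $|\xi|\le2M$, and $\E_Q\xi-\E\xi\le4M\varepsilon$, proving~\eqref{eq:claim}.

Let $T$ be the event that $L_j\ge1/2$ for all $j$. By~\eqref{eq:stop}, $P(T^c)\le2\varepsilon$. On $S\cap T\cap R_n$ we have $\ell_j(a_j)=q_j(\{a_j\})/\pi_j>0$ for $j\in J$, and
\[
L_n^*=L_n\prod_{j\in J}\frac{\ell_j(Z_j^*)}{\ell_j(a_j)} .
\]
Since $\{1-1/\ell_j(a_j)\}^+\le\{\ell_j(a_j)-1\}^+\le\Delta_j/\pi_j$, inequality~\eqref{eq:prod} gives, on this event,
\[
(1-L_n^*)^+\le(1-L_n)^++\sum_{j\in J}\Bigl[\frac{\Delta_j}{\pi_j}+\{1-\ell_j(Z_j^*)\}^+\Bigr].
\]

Consider the $P^f$-expectation of the $j$th summand over $S\cap T$. We bound the indicator of $S\cap T$ by $2L_{j-1}\one(\Pi_j\ge1/M)$, which is a function of $H_{j-1}$. Given $H_{j-1}$, the summand has mean $\Delta_j/\pi_j+\Delta_j\le2\Delta_j/\pi_j$. So the expectation is at most
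\[
4\,\E^f(\Pi_{j-1}\,g_jL_{j-1}\Delta_j)=4\,\E(g_jL_{j-1}\Delta_j)\le4\,\E_Q(g_j\Delta_j),
\]
by~\eqref{eq:ipw} and $L_{j-1}P\le Q$. Collecting terms, and using~\eqref{eq:S} and~\eqref{eq:claim},
\[
\E^f(1-L_n^*)^+\le P^f(S^c)+P^f(S\setminus T)+\E^f\{(1-L_n)^+;S\}+16M\varepsilon\le20M\varepsilon .
\]
Apply~\eqref{eq:tv}, and let $M$ decrease to $\omega(\varepsilon)/\varepsilon$.
\end{proof}

Lemmas~\ref{lem:general} and~\ref{lem:simple} together prove Proposition~\ref{prop:g}.

\subsection{Completion of the proof}

Take $K$ from Lemma~\ref{lem:common} and $Q$ from Condition~\ref{cond:O}. Applying that lemma to the idle regime shows that $\|P-K\|\le\varepsilon$.

If $\varepsilon=0$, then $P_f=K^f$, and $K$, $P$ and $Q$ differ only in their choice of kernels. Lemma~\ref{lem:version} gives part~(iii). Parts~(i) and~(ii) then follow, because $\Omega_f(\varepsilon)\ge\omega(\varepsilon)/2$ for all $\varepsilon$. The same inequality makes the theorem trivial for $\varepsilon>1$.

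For $0<\varepsilon\le1$ we have
\[
\|P_f-Q^f\|\le\|P_f-K^f\|+\|K^f-P^f\|+\|P^f-Q^f\| .
\]
The first term is at most $\varepsilon\le\omega(\varepsilon)\le2\,\Omega_f(\varepsilon)$, and Proposition~\ref{prop:g} applies to each of the others. The total is at most $418\,\Omega_f(\varepsilon)$, and at most $41\,\omega(\varepsilon)$ if $f$ is simple. Omitting the last term bounds $\|P_f-P^f\|$.\qed

\section{Proof of Theorem~\ref{thm:sharp}}
\label{sec:proof2}

In both constructions, $\F$ consists of the regimes whose $i$th rule is idle, a point intervention, or $f_i$. The distribution in each regime is defined by the $g$-formula from $P$. No rule consults the ITT variable of an earlier target, so every $A_i$ and $B_i$ holds. It is enough to use at most $k$ targets, since we can add independent fair coins as further targets and leave them idle. Note that $\omega(t)\ge\min(t,1)$, and that $\omega(t)/t$ is non-increasing.

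\paragraph{Part (ii)}
In Example~\ref{ex:one} take $\eta=\omega(\varepsilon)$ and $\pi=\varepsilon/\eta$, with $\pi=0$ if $\varepsilon=0$. Let $f$ set $X=1$. Separating the cases $V=0$ and $V=1$ gives, for $t\le1$,
\[
\omega_f(t)\le t+\min(\eta,t/\pi)\le2\,\omega(t),
\]
where the minimum is read as $\eta$ if $\pi=0$. The gap is $\omega(\varepsilon)$, and~\eqref{eq:gap} applies.

\paragraph{Part (i): the observational distribution}
Choose the integer $m\ge1$ for which $\theta=2^{-m}$ satisfies $\varepsilon\le\theta<2\varepsilon$. The variables are a fair coin $U$ followed by bits $Y_0,\ldots,Y_{m-1}$, and $\D$ has no arrows. Given $U=0$ the bits are uniform. Given $U=1$ the all-ones string has probability $2\theta/(1+\theta)$, and each other string has probability $\theta/(1+\theta)$. If $Q$ is the uniform distribution on all the variables, then
\[
\|P-Q\|\le\theta/2\le\varepsilon,\qquad Q\le\tfrac32P .
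\]

Call position $r$ \emph{live} if all earlier bits are $1$. Put $b_r=2^r\theta$, so that $b_r\le1/2$ for $r\le m-1$. If $U=1$ and $r$ is live, then $Y_r=0$ has conditional probability $1/\{2(1+b_r)\}$. In all other cases $Y_r$ is conditionally a fair coin.

\paragraph{The targets and the regime}
For $r\ge0$ let $c_r=2^r\omega(2^{-r})$. Then $c_0=1$ and $c_r\le c_{r+1}\le2c_r$. Let $w_r$ be the largest power of $2$ not exceeding $c_r$, so that $w_0=1$ and $w_{r+1}\in\{w_r,2w_r\}$. Call a position $r\le m-2$ \emph{forced} if $w_{r+1}=2w_r$. All other positions, including $m-1$, are \emph{free}.

Let $m_0=\max(0,m-k)$. List the free positions $r\ge m_0$ in decreasing order, and let $\mathcal R$ consist of the first, third, fifth, and so on. The bits in $\mathcal R$ are responses, and no two of them are adjacent. All other bits are treatments, those before position $m_0$ being combined into one target. There are thus at most $k$ targets. The regime $f$ sets a treatment bit to $1$ if its position is forced and live, and otherwise assigns it by a fair coin. No rule consults $U$, which is therefore isolated in $\D^*$.

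Over the forced positions the $w_r$ are distinct powers of $2$ smaller than $w_{m-1}$, so their sum is less than $w_{m-1}$. Hence the free positions carry at least half of $\sum_{r=m_0}^{m-1}w_r$. Since $w_r$ is non-decreasing, $\mathcal R$ carries at least half of that. As $w_r>c_r/2$,
\begin{equation}
\label{eq:share}
\sum_{r\in\mathcal R}w_r\ge\frac18\sum_{r=m_0}^{m-1}c_r .
\end{equation}

\paragraph{Densities}
From now on all distributions refer to the domain variables. The density of $Q^f$ with respect to $Q$ is $w_r$ if the first zero is at a free position $r$, is $0$ if it is at a forced position, and is $w_{m-1}$ if there is no zero. Position $r$ is live with $Q^f$-probability $w_r2^{-r}\le\omega(2^{-r})$.

The density of $P^f$ with respect to $Q^f$ is $1$ if $U=0$. If $U=1$ it is a product over the live positions $r\in\mathcal R$. The factor is $1/(1+b_r)$ if $Y_r=0$, and $(1+2b_r)/(1+b_r)\le e^{b_r}$ if $Y_r=1$. Along $\mathcal R$ the $b_r$ increase by factors of at least $4$. So this density is at most $e^{2/3}<2$.

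\paragraph{Overlap}
Let $0<t<1$, and suppose $0\le\phi\le1$ with $\E_Q\phi\le t$. Choose $r\ge1$ with $2^{-r}\le t<2^{1-r}$, so that $c_{r-1}\le\omega(t)/t$. If $r\ge m$, the density of $Q^f$ with respect to $Q$ is everywhere at most $c_{r-1}$. If $r<m$, the same is true unless $r$ is live, and that event has $Q^f$-probability at most $\omega(t)$. In either case $\E_{Q^f}\phi\le2\,\omega(t)$, a bound which is trivial for $t\ge1$.

Since $Q\le\frac32P$ and $P^f\le2Q^f$, we obtain $\omega_f(t)\le4\,\omega(3t/2)\le6\,\omega(t)$ for $t>0$. Also $\omega_f(0)=0$, because $P$ is strictly positive.

\paragraph{The gap}
Let $N$ be the event that the first zero occurs in $\mathcal R$. Under $Q^f$, given either value of $U$, it occurs at $r\in\mathcal R$ with probability $w_r2^{-r-1}$. In that case, if $U=1$, the density of $P^f$ with respect to $Q^f$ is at most
\[
\frac{e^{b_r/3}}{1+b_r}\le\frac{1+b_r/2}{1+b_r}\le1-\frac{b_r}3 .
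\]
Therefore
\begin{equation}
\label{eq:lower}
P_f(N\mid U=0)-P_f(N\mid U=1)\ge\sum_{r\in\mathcal R}w_r2^{-r-1}\,\frac{b_r}3=\frac\theta6\sum_{r\in\mathcal R}w_r .
\end{equation}
(Example~\ref{ex:two} is the same calculation with $m=2k$, no forced positions, and $\mathcal R$ the odd positions.)

Finally, the integral of $\omega(\varepsilon/u)$ over $[2^r\theta,2^{r+1}\theta]$ is at most $\theta c_r$. If $m\ge k$, these intervals, for $m_0\le r\le m-1$, cover $[2^{-k},1]$. If $m<k$, then $m_0=0$, and the remaining interval $[2^{-k},\theta]$ contributes at most $\theta=\theta c_0$. Thus
\[
\int_{2^{-k}}^1\omega(\varepsilon/u)\,du\le2\theta\sum_{r=m_0}^{m-1}c_r .
\]
By~\eqref{eq:share} and~\eqref{eq:lower}, the gap is at least $1/96$ of this integral. An application of~\eqref{eq:gap} finishes the proof.\qed

\end{document}
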